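\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The Pareto Frontier of the Half-batch Multiserver-job Model:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the half-batch multiserver-job model, a Poisson stream of large jobs, each
needing all $n$ servers, competes with an unlimited supply of single-server jobs
of exponential size. Wang and Grosof state that the Pareto frontier of large-job
mean response time and small-job throughput runs through the $(1,0)$-convoy
policy and every $(k,n)$-convoy policy, $k\ge1$.

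We determine the frontier by a short argument that assigns a charge to each small
job when it enters service. As in their work, policies are non-preemptive,
size-blind and positive recurrent; large-job sizes are arbitrary with finite
variance. The argument shows that the original statement needs a correction. For
$n\ge2$, the frontier goes straight from the $(1,0)$-convoy policy to the
$(k^*,n)$-convoy policy, for an explicit $k^*$, and then through all larger $k$.
For $n=1$ it is a single segment. The original statement therefore holds exactly
when $n\ge2$ and $k^*=1$. It fails when small jobs are long enough or servers are
numerous enough.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A machine built for jobs that occupy all of its servers can use the gaps between
them to run small background jobs. If those jobs cannot be preempted, then each
one may delay the next large job. Wang and Grosof \cite{WG} introduced the
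half-batch multiserver-job (MSJ) model to study this conflict, and asked:

\begin{quote}
\textit{For a given throughput of small jobs, how low can the mean response time
of large jobs be, and which policies attain the minimum?}
\end{quote}

Their answer uses convoy policies. The $(k,n)$-convoy policy keeps all $n$
servers busy with small jobs until $k$ large jobs are waiting, lets the small
jobs finish, and then empties the large-job queue. The $(1,0)$-convoy policy
never runs a small job. Their main theorem \cite[Theorem~4.1]{WG} says that all
of these policies are Pareto optimal, and that randomizing between consecutive
ones yields the rest of the frontier. The proof transforms an arbitrary policy in
several stages: it makes service exhaustive, replicates the policy by mixtures of
threshold rules, improves those mixtures case by case using concavity estimates,
and finally removes reversals of earlier decisions.

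We give a proof that never modifies a policy. Each small job is charged, on
admission, for its marginal effect on the cost of clearing the servers. One
identity relates the total charge to the performance of the policy. One counting
argument then bounds the total charge of any policy below by a nonnegative
multiple of the total charge of a convoy policy.

The theorem of \cite{WG} cannot be proved exactly as stated, because it is false
for some parameters. With two servers, large-job arrival rate $1/2$ and small-job
service rate $1/12$, the $(1,2)$-convoy policy is dominated by a mixture of the
$(1,0)$- and $(2,2)$-convoy policies. We find the frontier for every number of
servers, every stable arrival rate, every small-job service rate and every
large-job size distribution of finite variance, over the policy class of
\cite{WG}. This proves their statement for all such parameters at which it is
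true, and replaces it at the others. The central message of \cite{WG}, that
convoy policies generate the frontier, is correct. What changes is that some
convoy sizes may have to be omitted.

\subsection{Outline}

\Cref{sec:prior} discusses earlier work and the ideas we borrow.
\Cref{sec:model} sets up the model. \Cref{sec:main} states the results and
sketches the argument, and \Cref{sec:example} works out the counterexample. All
proofs are in \Cref{sec:proof}.

\section{Prior Work}
\label{sec:prior}

\subsection{The half-batch model}

The model, the convoy policies and their performance formulas are due to Wang and
Grosof \cite{WG}, whose proof is the only earlier treatment of the frontier that
we know. So is the insight that concavity in the number of running small jobs
forces an all-or-nothing choice. In our proof, that concavity is reduced to the
fact that $H_m/m$ decreases in $m$, where $H_m$ is the $m$th harmonic number. We
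use none of their lemmas.

Among related models, Chen et al.\ \cite{Quickswap} analyze non-preemptive
switching rules for an open system whose jobs need either one server or all of
them. Bhulai and Koole \cite{BK} trade waiting time against the throughput of
always-available work when every job needs a single server.

\subsection{Single-server queues with vacations}

To the large jobs, the system is an $M/G/1$ queue whose server takes vacations.
Waiting for a fixed number of arrivals before resuming service goes back to Yadin
and Naor \cite{YN}, and optimal thresholds in vacation models were studied by
Kella \cite{Kella} and by Federgruen and So \cite{FS}. The additional feature
here is that the scheduler controls how many small jobs run during a vacation,
and hence how long it takes to end one. Our first step is the mean-value form of
the Fuhrmann--Cooper decomposition \cite{FC}; see also Boxma and Groenendijk
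\cite{BG}. We include its short proof.

\subsection{Bounds on achievable performance}

Describing a frontier by linear inequalities that every policy satisfies is the
achievable-region approach of Coffman and Mitrani \cite{CM}. Bertsimas,
Paschalidis and Tsitsiklis \cite{BPT} derive such inequalities from potential
functions. Our potential is the cost-to-go of a reference policy that admits no
further small jobs, so \Cref{lem:charge} is an instance of the
performance-difference identity of Markov decision theory \cite{KL}. The step
particular to this problem is the counting argument of \Cref{lem:bound}.

\section{Model}
\label{sec:model}

\subsection{Half-batch model}

There are $n\ge1$ servers. Large jobs arrive in a Poisson process of rate
$\lambda\in(0,1)$, occupy all $n$ servers, and are served in order of arrival.
Their sizes are i.i.d.\ copies of $S$, with $\E[S]=1$ and $\E[S^2]<\infty$. The
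second-moment condition is implicit in \cite{WG}: without it, every policy has
infinite mean response time. Small jobs occupy one server each, have independent
exponential sizes of rate $\mu_1>0$, and are in unlimited supply. No job can be
preempted.

Let $Q$ be the number of large jobs waiting, not counting one in service. Let
$M$ be the number of small jobs in service, called the \emph{level}. An
\emph{admission} is the start of a small job's service, and a \emph{completion}
is its end. Events that occur at the same instant are treated one at a time.
Write
\begin{align*}
a:=\frac{\lambda}{\mu_1},\qquad
H_m:=\sum_{i=1}^m\frac1i,\qquad
H:=H_n,\qquad
G:=\sum_{i=1}^n\frac{H_i}{i},
\end{align*}
with $H_0=0$.

\subsection{Control policies}

A policy decides when jobs enter service. It may use the past and may randomize
or idle, but it knows neither future arrivals nor the sizes of unfinished jobs.
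As in \cite{WG}, policies are positive recurrent: time splits into i.i.d.\
\emph{renewal cycles}, whose length $L$ has finite positive mean, and which begin
and end with no large job present and no small job in service. The cycle ends at
a stopping time. Unless stated otherwise, sums and integrals below run over one
cycle.

The metrics are the mean response time $\E[T]$ of large jobs and the throughput
$X$ of small jobs. A policy is \emph{Pareto optimal} if no policy is at least as
good in both metrics and strictly better in one. The \emph{Pareto frontier} is
the set of pairs $(\E[T],X)$ of Pareto-optimal policies.

A \emph{convex combination} of two policies picks one of them independently at
the start of each cycle, with fixed probabilities. Both $X$ and, by Little's law,
$\lambda\E[T]$ are time averages. Convex combinations therefore trace out the
whole segment between the two performance pairs.

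Large jobs arrive at rate $\lambda$ and completions occur at rate $\mu_1M$. Hence
for any function $f\ge0$, evaluated just before each event,
\begin{align}
\label{eq:rates}
\E\sum_{\text{arrivals}}f(Q,M)=\lambda\,\E\!\int f(Q,M)\,dt,
\qquad
\E\sum_{\text{completions}}f(Q,M)=\mu_1\,\E\!\int Mf(Q,M)\,dt.
\end{align}
This is the standard compensator formula \cite[Chapter~II]{Bremaud}. By linearity
it also holds for signed $f$ when the integrals converge absolutely.

\subsection{Vacations}

Removing the large-job services from a cycle cuts it into intervals, possibly of
length zero, which we call \emph{vacations}. Each vacation begins and ends at
level $0$, and \emph{$Q$ never decreases during a vacation}. Outside vacations,
$M=0$. Let $V$ be the union of the vacations in a cycle. A cycle serves
$\lambda\E[L]$ units of large-job work on average, so $\E|V|=(1-\lambda)\E[L]$.
The mean level and mean queue length during vacations are
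\begin{align*}
x:=\frac{\E\int_V M\,dt}{\E|V|},\qquad
y:=\frac{\E\int_V Q\,dt}{\E|V|}.
\end{align*}

\subsection{Convoy policies}

The \emph{$(k,m)$-convoy policy} opens a cycle with $m$ admissions, and replaces
each completed small job at once until the $k$th large job arrives. It then
admits no more. When the level reaches $0$, it serves large jobs until none
remain, which ends the cycle. We need only the $(k,n)$-convoy policies, $k\ge1$,
and the $(1,0)$-convoy policy. The latter is the ordinary $M/G/1$ queue, with
mean response time
\begin{align*}
T_0:=1+\frac{\lambda\E[S^2]}{2(1-\lambda)}.
\end{align*}

\section{Main Results}
\label{sec:main}

Define
\begin{align}
\label{eq:kstar}
k^*:=\min\left\{k\ge1:\ \frac{k(k+1)}2+ka\ \ge\ a^2(G-H)\right\}.
\end{align}

\begin{theorem}
\label{thm:main}
Consider the model and policy class of \Cref{sec:model}, with any
$\lambda\in(0,1)$, any $\mu_1>0$, and any $S$ with $\E[S]=1$ and
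$\E[S^2]<\infty$.
\begin{enumerate}
\item If $n\ge2$, the Pareto frontier of $(\E[T],X)$ is the polygonal path
through the performance pairs of the convoy policies
\begin{align*}
(1,0),\quad(k^*,n),\quad(k^*+1,n),\quad(k^*+2,n),\quad\ldots
\end{align*}
Each of its points is achieved by a convex combination of two consecutive
policies in this list. The $(k,n)$-convoy policies with $k<k^*$ are not Pareto
optimal.
\item If $n=1$, the frontier is the segment achieved by convex combinations of
the $(1,0)$- and $(1,1)$-convoy policies. The $(k,1)$-convoy policies with
$k\ge2$ are not Pareto optimal.
\end{enumerate}
\end{theorem}

The proof is in \Cref{sec:proof_main}. Setting $k=1$ in \eqref{eq:kstar} gives
the exact range of validity of \cite[Theorem~4.1]{WG}.

\begin{corollary}
\label{cor:WG}
Under the assumptions of \Cref{thm:main}, consider the following statement: the
$(1,0)$-convoy policy and all $(k,n)$-convoy policies, $k\ge1$, are Pareto
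optimal, and every point of the frontier is achieved by a convex combination of
two consecutive policies among $(1,0),(1,n),(2,n),\ldots$. This statement holds
if and only if $n\ge2$ and
\begin{align}
\label{eq:cond}
a^2(G-H)\le1+a.
\end{align}
\end{corollary}

\subsection{Proof Overview}

\textit{Reduction to vacations.} Throughput is proportional to $x$, and mean
response time is an increasing affine function of $y$ (\Cref{lem:vac}). So we
look for the smallest $y$ that is possible for each $x$.

\textit{Charging admissions.} To test an inequality $y+b-cx\ge0$, we charge each
admission an amount that grows with the queue length and shrinks with the level.
The inequality holds whenever the expected total charge is nonnegative
(\Cref{lem:charge}).

\textit{Bounding the total charge.} A vacation that reaches level $p$ must pay to
climb there, and this costs at least $p/n$ of the price of climbing to level $n$
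with an empty queue. Its other admissions replace completed jobs, and in
expectation they recover at most $p/n$ of what the best convoy policy recovers.
Thus an inequality with $b\ge0$ that holds for the convoy policies holds for all
policies (\Cref{lem:bound}). It remains to find the lower convex hull of an
explicit sequence of points.

\section{Numerical Example}
\label{sec:example}

Take $n=2$, $\lambda=1/2$ and $\mu_1=1/12$, with any $S$ as above. Then $a=6$,
$H=3/2$, $G=7/4$ and $k^*=2$. The exact values below follow from \Cref{lem:vac}
and \eqref{eq:points}, or equally from the formulas in
\cite[Proposition~6.1]{WG}.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
Policy & $\E[L]$ & $X$ & $\E[T]-T_0$\\
\hline
$(1,0)$-convoy & $4$ & $0$ & $0$\\
$(2,2)$-convoy & $44$ & $2/33$ & $164/11$\\
$(1,2)$-convoy & $40$ & $7/120$ & $14.40$\\
$(1,0)$ with probability $0.3$, otherwise $(2,2)$ & $32$ & $7/120$ & $14.35$\\
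\hline
\end{tabular}
\end{center}

The last policy has the same throughput as the $(1,2)$-convoy policy and a
smaller mean response time. The source of the discrepancy is
\cite[Lemma~6.4]{WG}, which asserts that the path through
$(1,0),(1,n),(2,n),\ldots$ is concave in the $(\E[T],X)$-plane. Its proof checks
the corners at $(k,n)$ for $k\ge2$ and describes the corner at $(1,n)$ as
similar. Concavity at that corner is in fact equivalent to \eqref{eq:cond}.

The quantity $G-H=\sum_{i\le n}(H_i-1)/i$ is positive for $n\ge2$ and unbounded
in $n$. So \eqref{eq:cond} fails for each $n\ge2$ once $a$ is large, and for each
$a$ once $n$ is large. For $n=10$, it fails when $a$ exceeds about $0.96$. The
experiments in \cite{WG} use $n=10$ and $a=1/4$, where it holds. With the same
$a$ and $n=1000$, it fails.

\section{Proofs}
\label{sec:proof}

\subsection{Reduction to vacations}

\begin{lemma}
\label{lem:vac}
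Every policy has $X=(1-\lambda)\mu_1x$. If $\E[T]<\infty$, as is the case for
convoy policies, then $y<\infty$ and $\E[T]=T_0+y/\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:rates}, $X=\mu_1\E\int_VM\,dt\,/\,\E[L]=(1-\lambda)\mu_1x$.

Let $D=\E[T]-1<\infty$ be the mean waiting time. The wait of a large job has
three parts. The first is the remaining size of the large job that it finds in
service, if any. Since Poisson arrivals see time averages \cite{Wolff}, this has
mean $\lambda\E[S^2]/2$. The second is the total size of the large jobs that it
finds waiting. By size-blindness and Little's law, this has mean $\lambda D$. The
third is the vacation time that passes while it waits. Summed over a cycle, this
equals $\int_VQ\,dt$, so its mean per job is $(1-\lambda)y/\lambda$. Hence
\begin{align*}
D=\frac{\lambda\E[S^2]}2+\lambda D+\frac{(1-\lambda)y}{\lambda},
\end{align*}
which rearranges to the claim.

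Under a convoy policy, a cycle is a vacation with finite moments of all orders,
followed by an $M/G/1$ busy period started by the waiting jobs. As
$\E[S^2]<\infty$, the cycle length and the number of large jobs in the cycle have
finite second moments. Their product bounds the total response time in the cycle,
so $\E[T]<\infty$.
\end{proof}

\subsection{Charging admissions}

Fix $b\ge0$ and $c\in\mathbb{R}$. An admission that raises the level to $m$ while
$Q=q$ is given the \emph{charge}
\begin{align*}
w(q,m):=\frac{q+b+aH_m}{m}-c .
\end{align*}
This is increasing in $q$. It is decreasing in $m$, because $q+b\ge0$ and $H_m/m$
is the running average of a decreasing sequence. Let $W$ be the sum of the
charges in a cycle.

\begin{lemma}
\label{lem:charge}
Every policy with $\E[T]<\infty$ satisfies
\begin{align*}
\mu_1\E|V|\,(y+b-cx)\ \ge\ \E[W],
\end{align*}
with equality for the $(k,n)$-convoy policies.
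\end{lemma}

\begin{proof}
Consider the potential $\Phi:=\sum_{i=1}^Mw(Q,i)$. It vanishes at level $0$, so
it is zero at both ends of the cycle and is unaffected by large-job service. An
admission raises $\Phi$ by its charge, an arrival raises it by $H_M$, and a
completion lowers it by $w(Q,M)$. These changes sum to zero, so \eqref{eq:rates}
gives
\begin{align*}
\E[W]=\E\!\int_{\{M\ge1\}}\bigl(\mu_1M\,w(Q,M)-\lambda H_M\bigr)\,dt
=\mu_1\,\E\!\int_{\{M\ge1\}}(Q+b-cM)\,dt .
\end{align*}
All terms are integrable because $y$ and $\E[L]$ are finite. On the rest of $V$
the last integrand is $Q+b\ge0$. Under a $(k,n)$-convoy policy, the rest of $V$
has length zero.
\end{proof}

The $(k,n)$-convoy policy first makes admissions to levels $1,\ldots,n$ with
$Q=0$. Then, for each $q<k$, it makes on average $n\mu_1/\lambda=n/a$ admissions
to level $n$ with $Q=q$. Its expected total charge is therefore
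\begin{align}
\label{eq:Wk}
W_k:=\sum_{i=1}^nw(0,i)+\frac na\sum_{q=0}^{k-1}w(q,n).
\end{align}
Expanding the sums,
\begin{align*}
aW_k=F_k+b\,(k+aH)-c\,n(k+a),
\qquad\text{where}\qquad
F_k:=\frac{k(k-1)}2+kaH+a^2G .
\end{align*}
By \Cref{lem:charge}, this equals $\lambda\E|V|(y+b-cx)$ for all $b\ge0$ and all
$c$. Comparing coefficients, the $(k,n)$-convoy policy has $\lambda\E|V|=k+aH$,
and its point $(x,y)$ is
\begin{align}
\label{eq:points}
P_k=(x_k,y_k):=\left(\frac{n(k+a)}{k+aH},\ \frac{F_k}{k+aH}\right).
\end{align}
The $(1,0)$-convoy policy has the point $P_0:=(0,0)$.

\subsection{Bounding the total charge}

\begin{lemma}
\label{lem:bound}
Let $b\ge0$ and $c\in\mathbb{R}$. If $y_k+b-cx_k\ge0$ for all $k\ge1$, then
$y+b-cx\ge0$ for every policy with $\E[T]<\infty$.
\end{lemma}

\begin{proof}
By \Cref{lem:charge}, the hypothesis says that $W_k\ge0$ for all $k\ge1$, and it
suffices to show that $\E[W]\ge0$. Let $k$ be the least $q\ge0$ with
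$w(q,n)\ge0$. If $k=0$, then every charge is nonnegative and we are done. So
assume $k\ge1$.

Call an admission a \emph{record} if it raises the level higher than it has been
so far in the current vacation. A vacation with peak level $p$ contains exactly
$p$ records, to levels $1,\ldots,p$. Let $K$ be the number of records in the
cycle, which is the sum of the peak levels of its vacations. Every admitted job
completes within the cycle, so $\E[K]\le n\mu_1\E[L]<\infty$.

\textit{Records.} By the monotonicity of $w$, the records of a vacation with peak
level $p$ are charged at least
$\sum_{i=1}^pw(0,i)\ge\frac pn\sum_{i=1}^nw(0,i)$. So the records of the cycle
are charged at least $\frac Kn\sum_{i=1}^nw(0,i)$ in total.

\textit{Other admissions.} Any other admission returns to a level $m$ that was
already visited in the same vacation. Match it with the most recent completion
that lowered the level from $m$ to $m-1$. Steps up and down between these two
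levels alternate, so no completion is matched twice. If the matched completion
occurred with $Q=q$, then the charge is at least $w(q,n)$, because $Q$ has not
decreased since then. Now $w(q,n)$ is negative exactly when $q<k$. So these
admissions are charged at least $\sum_{q<k}w(q,n)\,C_q$ in total, where $C_q$ is
the number of completions in the cycle that occur with $Q=q$.

\textit{Counting completions.} Applying both parts of \eqref{eq:rates},
\begin{align*}
\E[C_q]=\mu_1\,\E\!\int M\,\one\{Q=q\}\,dt
=\frac1a\,\E\sum_{\text{arrivals}}M\,\one\{Q=q\}
\ \le\ \frac{\E[K]}a .
\end{align*}
For the inequality, note that each vacation contains at most one arrival that
finds $Q=q$, and that this arrival finds $M$ no higher than the vacation's peak
level. Arrivals outside vacations find $M=0$.

Combining the three bounds with \eqref{eq:Wk},
\begin{align*}
\E[W]\ \ge\ \frac{\E[K]}n\sum_{i=1}^nw(0,i)+\frac{\E[K]}a\sum_{q=0}^{k-1}w(q,n)
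\ =\ \frac{\E[K]}n\,W_k\ \ge\ 0. &\qedhere
\end{align*}
\end{proof}

\subsection{Proof of the main theorem}
\label{sec:proof_main}

\begin{proof}[Proof of \Cref{thm:main}]
By \Cref{lem:vac}, we may work in the $(x,y)$-plane, where larger $x$ and smaller
$y$ are better.

For $k\ge1$, let $r_k:=y_k/x_k=F_k/(n(k+a))$. Since $F_{k+1}=F_k+k+aH$, the
difference $r_{k+1}-r_k$ has the sign of
\begin{align*}
(k+aH)(k+a)-F_k=\frac{k(k+1)}2+ka-a^2(G-H).
\end{align*}
By \eqref{eq:kstar}, $r_k$ is strictly decreasing up to $k=k^*$ and nondecreasing
from there on.

Suppose $n\ge2$. Then $H>1$, so $x_k$ increases strictly to $n$. The path
$P_0,P_{k^*},P_{k^*+1},\ldots$ is therefore the graph of a function $\varphi$ on
$[0,n)$. We claim that each edge lies on a line $y+b-cx=0$ with $b\ge0$ and
$c>0$, and that $y_j+b-cx_j\ge0$ for all $j\ge1$.
\begin{itemize}
\item For the edge $P_0P_{k^*}$, take $b=0$ and $c=r_{k^*}=\min_jr_j$.
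\item For an edge $P_kP_{k+1}$ with $k\ge k^*$, we have $r_j=c-b/x_j$ for
$j=k,k+1$. Since $r_{k+1}\ge r_k$ and $x_{k+1}>x_k$, this forces $b\ge0$, and
then $c>0$. By \eqref{eq:points}, $(j+aH)(y_j+b-cx_j)$ is a quadratic in $j$ with
leading coefficient $1/2$. It vanishes at $k$ and $k+1$, so it equals
$(j-k)(j-k-1)/2$, which is nonnegative at every integer $j$.
\end{itemize}

Every policy has $x<n$. Indeed, a policy that runs small jobs at all must make
completions from level $1$, so by \eqref{eq:rates} it spends positive expected
time at level $1<n$. The claim shows that $\varphi$ is strictly increasing, and
\Cref{lem:bound} shows that every policy with $\E[T]<\infty$ has
$y\ge\varphi(x)$. Each point of the path is achieved by a convex combination of
the two policies at the ends of its edge. Hence no point of the path is
dominated. Any other policy, including one with $\E[T]=\infty$, is dominated by
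the point of the path with the same $x$. This applies to $P_k$ for $1\le k<k^*$,
because $y_k=r_kx_k>r_{k^*}x_k=\varphi(x_k)$.

Finally, suppose $n=1$. Then $G=H=1$, $k^*=1$, every $x_k$ equals $1$, and
$y_k=r_k$ is strictly increasing. Every policy has $x\le1$, and \Cref{lem:bound}
with $b=0$ and $c=y_1$ gives $y\ge y_1x$ whenever $\E[T]<\infty$. As above, the
frontier is the edge $P_0P_1$, and $P_1$ dominates $P_k$ for $k\ge2$.
\end{proof}

\section{Conclusion}

For exponential small jobs and large jobs of finite variance, the Pareto frontier
of the half-batch MSJ model follows from one potential function and a count of
completions. The proof needs no preliminary reduction to exhaustive or threshold
policies. It confirms that convoy policies generate the frontier, and shows that
for $n\ge2$ the Pareto-optimal convoy sizes are exactly $k\ge k^*$. When $k^*>1$,
a small throughput is best obtained by occasionally building a convoy of size
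$k^*$ and running no small jobs in the other cycles.

The exponential assumption enters through the completion rate in
\eqref{eq:rates}. Whether a charge that also depends on the ages of running jobs
can handle other small-job distributions remains open.

\end{document}
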